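\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{Half of the Network Is Necessary and Sufficient for Adaptive Token Passing in Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In token-based decentralized learning, a model travels from agent to agent together with a summary of recent gradients. Adaptive methods process this summary nonlinearly, in the hope that one set of parameters will suit losses or rewards of any magnitude. We determine how much memory this takes. Let $N$ heterogeneous agents lie on a Hamiltonian cycle, let each update be an arbitrary function of the last $m$ gradients, and let the scale of the losses be known only within a factor $Z$. For a small relative accuracy $\epsilon$, the best constant in an $O(1/k)$ convergence bound grows as $Z^{1-\Theta(\epsilon)}$ if $m<N/2$, polylogarithmically in $Z$ if $m=N/2$, and not at all if $m>N/2$. The lower bounds allow discontinuous, unbounded and agent-dependent rules, and they persist when the rule drives an incremental alternating direction method of multipliers (ADMM). The scale-free bound is attained by a normalized half-cycle average. On a general network, polylogarithmic cost is possible exactly when two memory windows can cover all agents. We also characterize the networks on which every continuous rule that preserves stationary points has a linear mean output. On the cycle this happens exactly when $m<N/2$. As an application, we obtain a decentralized policy gradient method that needs no knowledge of the reward scale.
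\end{abstract}

\section{Introduction}
\subsection{Background}
Edge devices that train a common model or policy without a server face the problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d} f(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),
\end{equation}
where only agent $i$ can evaluate $f_i$. Token methods save communication by using one link at a time. Lei, Ye, Xiao, Skoglund and Han \cite{lei} proposed an adaptive method of this kind for decentralized reinforcement learning (RL), the adaptive stochastic incremental ADMM (asI-ADMM). Its token follows a Hamiltonian cycle and carries a moving average of the gradients it has met, with a weight chosen from the data. The aim is a method that scales to large networks and adapts to heterogeneous agents, such as agents whose rewards have different magnitudes.

The bound stated in \cite{lei} is $O(1/k)+O(1/M)$ after $k$ hops with batches of size $M$. Its parameters depend on the smoothness constant, and the adaptive memory enters it only as an extra error term. This leaves open the question behind the method. \emph{Can a travelling gradient memory provide adaptivity, and how long must it be as the network grows?}

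The most basic form of adaptivity is insensitivity to the scale of the loss. A single machine obtains it by normalizing its gradient. A token obtains it by normalizing the sum of the last $N$ gradients. With a shorter memory, the agents outside the memory can always reverse the direction of the sum. This suggests that a whole cycle is needed, whereas practice relies on averages whose length does not depend on $N$. We show that the answer is half a cycle.

\subsection{Related Work}
Token methods have been developed from ADMM \cite{walkman,lei} and from variance reduction \cite{hendrikx,even}. Even \cite{even} gives upper and lower bounds in terms of the hitting time of the route. These works do not study the cost of an unknown scale under limited memory.

The closest earlier work is that of Reddi, Kale and Kumar \cite{reddi}. They show that Adam \cite{adam} fails on a periodic sequence of losses. They also assert, omitting the general analysis, that scaling by an essentially fixed window of gradients leads to such failures, and they recommend long-term memory. Heilman and Mohanty \cite{heilman} give periodic counterexamples for all decay parameters of Adam. Dereich et al.\ \cite{dereich} show that, on quadratic problems with two-point data, Adam finds the minimizer only if the data are symmetric. Zhang et al.\ \cite{zhang} show that Adam approaches stationarity on an $N$-term sum when its averaging horizon is a large enough polynomial in $N$. The bias of standard clipping is quantified in \cite{koloskova}. Each of these theorems concerns a particular update formula. Our lower bounds cover all formulas with a given memory, and our upper bounds show exactly where the assertion of \cite{reddi} stops being true.

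With independent samples, bias can be avoided by decorrelation \cite{adashift,adopt} or reduced by long averages \cite{cutkosky}. Carmon and Hinder \cite{carmon} study a statistical price of adaptivity for algorithms with unrestricted memory. The price studied here is present even with exact gradients. Boudou et al.\ \cite{boudou} prove that only positively affine aggregation always preserves monotonicity. Their aggregator sees all gradients, while our linearity theorem concerns stationary points and is caused by locality.

Three older ideas enter the proofs. An odd monotone map applied separately to two numbers preserves the sign of their sum. This underlies Cover's guessing game \cite{cover} and the behavior of clipping under symmetric noise \cite{chen}. Rotating a cut until two halves balance is the simplest case of the Hobby--Rice argument \cite{hobby}. Removing unknown functions by differencing and averaging is standard for functional equations \cite{szek}.

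\subsection{Contributions}
We measure a method by the constant $T$ in a bound of the form $O(T/k)+\epsilon^2$ that holds over a range $Z$ of scales. Our results are the following.
\begin{itemize}
\item We give a token rule with memory $\lfloor N/2\rfloor+1$ whose iterates do not depend on the scale. It converges on nonconvex problems without any similarity assumption on the agents (Theorem~\ref{thm:alg}).
\item We prove a sharp transition on the Hamiltonian cycle (Theorem~\ref{thm:cycle}). The optimal $T$ is almost linear in $Z$ for $m<N/2$, polylogarithmic for $m=N/2$, and bounded for $m>N/2$. The lower bounds also hold for incremental ADMM.
\item We identify the threshold on every network. Polylogarithmic cost is possible if and only if two walks of $m$ vertices visit all agents (Theorem~\ref{thm:general} and Corollary~\ref{cor:graph}).
\item We give a necessary and sufficient graph condition under which preserving stationary points forces a linear mean output (Theorem~\ref{thm:linear}). Thus the half-cycle threshold is not specific to scale adaptation. We also apply the algorithm to RL (Corollary~\ref{cor:rl}).
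\end{itemize}

Section~\ref{sec:cycle} introduces the model and settles the cycle. Section~\ref{sec:general} treats general networks and RL, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

We write $\mc N=\{1,\dots,N\}$ with $N\ge2$, and $\bar a=\frac1N\sum_i a_i$ for $a=(a_1,\dots,a_N)$. The norm $\norm{\cdot}$ is Euclidean. We set $\hat u=u/\norm u$ for $u\ne0$, and $\hat 0=0$.

\section{Problem Formulation and Half-Cycle Algorithm}\label{sec:cycle}
\subsection{The Learning Problem with an Unknown Scale}
We separate the shape of the losses from their magnitude.

\begin{assumption}\label{as:f}
Each $f_i$ is bounded below and differentiable, $\norm{\nabla f_i}\le1$, and $\nabla f_i$ is $1$-Lipschitz. The agents hold the losses $cf_i$, where $c>0$ is unknown.
\end{assumption}

Any smooth, lower bounded losses with bounded gradients have this form, with $c$ the larger of the gradient bound and the smoothness constant. The token starts at $\theta^0=0$, and $\Delta=f(0)-\inf f$. At hop $k$ it visits agent $i_k$ and receives $g^k=c\nabla f_{i_k}(\theta^k)$. In this section $i_k=(k\bmod N)+1$.

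\begin{definition}
A token method has \emph{memory $m$} if
\begin{equation}\label{eq:token}
\mu^{k+1}=\Phi_k(g^k,\dots,g^{k-m+1}),\qquad \theta^{k+1}=\theta^k-\mu^{k+1},
\end{equation}
where the maps $\Phi_k$ are arbitrary and periodic in $k$, with any period. The memory is filled by $m-1$ initial hops, during which $\theta^k=0$ for $k<0$.
\end{definition}

The step size is absorbed in $\Phi_k$. For $0<\epsilon\le1$ and $Z\ge1$, an algorithm has the \emph{guarantee $(T,\epsilon,Z)$} if
\begin{equation}\label{eq:guarantee}
\frac1K\sum_{k=0}^{K-1}\norm{\nabla f(\theta^k)}^2\le\frac{T(1+\Delta)}{K}+\epsilon^2
\end{equation}
for all $K\ge1$, all losses satisfying Assumption~\ref{as:f}, and all $c\in[1,Z]$. This is the usual form of a bound for constant parameters, and it is the form used in \cite{lei}. Let $T_m(\epsilon,Z)$ be the infimum of $T$ over methods with memory $m$. The method may be designed using $N,d,m,\epsilon$ and $Z$.

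We now describe the proposed method. Let $\ell=\lfloor N/2\rfloor+1$ and $b=\ell-N/2\in\{1/2,1\}$. Define
\begin{equation}\label{eq:S}
\kappa(t)=\max\Big\{0,\min\Big\{1,\frac tb,\frac{\ell-t}b\Big\}\Big\},\qquad
S(t)=\frac1N\sum_{j}\kappa(t-j)\,g^j .
\end{equation}
The trapezoid $\kappa$ rises on $[0,b]$ and falls on $[N/2,N/2+b]$, so that
\begin{equation}\label{eq:unity}
\sum_{n\in\mathbb Z}\kappa(t+nN/2)=1 .
\end{equation}
Thus $S(t)$ sums half a cycle of gradients, with fractional weights at the ends. For $t\in[k,k+1]$ it involves only $g^k,\dots,g^{k-\ell+1}$, so Algorithm~\ref{alg} has memory $\ell$.

\begin{algorithm}[h]
\caption{Normalized half-cycle token}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input}: step length $\alpha>0$;
\FOR{$k=0,1,\dots$}
\STATE agent $i_k$ computes $g^k$ and discards $g^{k-\ell}$;
\STATE $\mu^{k+1}=\alpha\int_k^{k+1}\widehat{S(t)}\,dt$, with $S$ from \eqref{eq:S};
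\STATE $\theta^{k+1}=\theta^k-\mu^{k+1}$, and the token moves to $i_{k+1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
The analysis pairs each half of the cycle with the opposite half. Their normalized sums together never point uphill, and their progress is measured by
\[
\Lambda(u,w)=\norm u+\norm w-\norm{u-w}\ge0 .
\]
A single cut may give no progress. The next lemma shows that a rotating cut always does.

\begin{lemma}\label{lem:rotate}
Let $a_1,\dots,a_N\in\R^d$ have norm at most $1$, and let $S_0(t)=\frac1N\sum_{j\in\mathbb Z}\kappa(t-j)a_{i_j}$. For every $k$,
\[
\int_k^{k+N/2}\Lambda\big(S_0(t),S_0(t+N/2)\big)\,dt\ge\frac{3N}{64}\norm{\bar a}^2 .
\]
\end{lemma}
\begin{IEEEproof}
Put $u=S_0(t)$, $w=S_0(t+N/2)$, $D=u-w$ and $s=\norm u+\norm w$, and assume $\bar a\ne0$. By \eqref{eq:unity}, $u+w=\bar a$ and $0<s\le1$. For both values of $b$ we have $\sum_j|\kappa'(t-j)|=2$ almost everywhere. Hence $D$ and $s$ are $(4/N)$-Lipschitz.

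Since $D(t+N/2)=-D(t)$, there is $t_0$ with $\ip{D(t_0)}{\bar a}=0$. Let $r=s(t_0)$. For $|t-t_0|\le Nr/12$ we have $2r/3\le s\le4r/3$ and
\[
\big|\norm u-\norm w\big|=\frac{|\ip D{\bar a}|}{s}\le\frac{r\norm{\bar a}}{3s}\le\frac{\norm{\bar a}}2 .
\]
The parallelogram law then gives $s^2-\norm D^2=\norm{\bar a}^2-(\norm u-\norm w)^2\ge\frac34\norm{\bar a}^2$. Therefore
\[
\Lambda(u,w)=s-\norm D\ge\frac{3\norm{\bar a}^2}{8s}\ge\frac{9\norm{\bar a}^2}{32r}
\]
on an interval of length $Nr/6\le N/2$. The integrand is nonnegative and has period $N/2$, which proves the claim.
\end{IEEEproof}

For this algorithm we also allow sampling noise. Exact gradients correspond to $\sigma=0$.

\begin{assumption}\label{as:noise}
$g^k=c(\nabla f_{i_k}(\theta^k)+\xi^k)$, where $\xi^k$ has mean zero given the past and $\E\norm{\xi^k}^2\le\sigma^2/M$.
\end{assumption}

\begin{theorem}\label{thm:alg}
Under Assumptions~\ref{as:f} and~\ref{as:noise}, for all $c>0$, $\alpha>0$ and $K\ge1$, Algorithm~\ref{alg} satisfies
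\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\E\norm{\nabla f(\theta^k)}^2\le\frac{11(\Delta+N\alpha)}{\alpha K}+70N\alpha+\frac{64\sigma}{\sqrt{NM}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:alg}.\end{IEEEproof}

\begin{remark}
Algorithm~\ref{alg} stores $\ell$ gradients. A randomized version carries only the model and one accumulator. In each round of $O(N)$ hops, draw $t$ uniformly from $[0,N)$. Accumulate the half-cycle sums for $t$ and $t+N/2$ in turn, and take a normalized step of length $\alpha$ after each. With exact gradients, Lemma~\ref{lem:rotate} and \eqref{eq:pair} below give $\E f(\theta^+)\le f(\theta)-\frac{3\alpha}{16}\norm{\nabla f(\theta)}^2+8\alpha^2$ for the round.
\end{remark}

\subsection{Lower Bounds and the Memory Threshold}
The lower bounds use only one property of an algorithm.

\begin{definition}
Consider a deterministic algorithm that queries one or more agents at the point $\theta^k$ in step $k$. It has \emph{drift} $F$ if $\theta^k/k\to-F(a)$ whenever each agent $i$ answers every query with the same vector $a_i$. Given a family $\mc W$ of subsets of $\mc N$, called \emph{windows}, $F$ is \emph{$\mc W$-local} if
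\[
F(a)=\sum_{W\in\mc W}F_W\big((a_i)_{i\in W}\big)
\]
for some functions $F_W$. Two sets of agents are \emph{separated} if no window meets both. On the cycle, $\mc W_m$ is the family of arcs of $m$ consecutive agents.
\end{definition}

In \cite{lei}, the vector $\mu^{k+1}$ is passed to an ADMM step. With parameters $\rho,\gamma>0$ and $\tau\ge0$, agent $i=i_k$ evaluates its gradient at $\theta^k:=\theta_i^k$ and sets
\begin{equation}\label{eq:admm}
\theta_i^{k+1}=\frac{\rho z^k+\lambda_i^k+\tau\theta_i^k-\mu^{k+1}}{\rho+\tau},\qquad
\lambda_i^{k+1}=\lambda_i^k+\rho\gamma(z^k-\theta_i^{k+1}).
\end{equation}
Here $z^k=\frac1N\sum_j(\theta_j^k-\lambda_j^k/\rho)$, the other agents are idle, and all variables start at zero. Call the parameters \emph{stable} if \eqref{eq:admm} with $\mu\equiv0$ stays bounded from every initial state. One example is $\gamma=1$, $\tau=0$, where the duals vanish after one cycle and all later updates are averages.

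\begin{lemma}\label{lem:local}
A token method with memory $m$ has a $\mc W_m$-local drift. So does \eqref{eq:admm} with stable parameters, when $\mu^{k+1}=\Phi_{i_k}(g^k,\dots,g^{k-m+1})$.
\end{lemma}
\begin{IEEEproof}
Under constant answers, the outputs $\mu^k$ are periodic and each depends on one arc. For \eqref{eq:token}, the drift is their average.

For \eqref{eq:admm}, one cycle maps the state $X=(\theta_i,\lambda_i)_i$ to $AX+B\mu$, where $\mu$ lists the $N$ outputs and the powers of $A$ are bounded. After $n$ cycles, $X/n$ tends to $P_1B\mu$, where $P_1$ is a projection onto $\ker(A-I)$. Each agent is updated once per cycle, so a state in this kernel is unchanged by every single update. The dual update then forces $\theta_i=z$ for all $i$. Hence all agents have the same limiting velocity, and it is linear in $\mu$.
\end{IEEEproof}

To prove lower bounds we use gradients along the first axis. For $a\in\R^N$, let $F(a)$ denote the first coordinate of the drift when agent $i$ answers $(a_i,0,\dots,0)$. Call $a$ \emph{$\zeta$-admissible} if
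\[
1\le\zeta\le Z,\qquad\norm a_\infty\le\zeta,\qquad|\bar a|\ge2\epsilon\zeta .
\]
A convergent algorithm must drift downhill, but not so fast that it can jump over every valley.

\begin{lemma}\label{lem:drift}
If an algorithm has drift $F$ and guarantee $(T,\epsilon,Z)$, then every $\zeta$-admissible $a$ satisfies
\[
\frac{3|\bar a|}{4\zeta T}\le\operatorname{sign}(\bar a)F(a)\le4 .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:drift}.\end{IEEEproof}

The next lemma supplies the upper bound at the threshold. It applies to any periodic route.

\begin{lemma}\label{lem:two}
Suppose the route has period $n$, and its first period contains two disjoint time intervals, of at most $m$ hops each, that together visit all agents. Then some method with memory $m$ has the guarantee $(28n\epsilon^{-2}\log_2^2(4Z),\epsilon,Z)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:two}.\end{IEEEproof}

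We can now state the main result.

\begin{theorem}\label{thm:cycle}
On the Hamiltonian cycle, the following hold in every dimension and for every $Z\ge1$.
\begin{enumerate}
\item[(a)] If $2m>N$, then $T_m(\epsilon,Z)\le770N/\epsilon^2$.
\item[(b)] If $2m=N$ and $\epsilon\le1/(8N)$, then
\[
\frac{3\log_2(2Z)}{32N}\le T_m(\epsilon,Z)\le\frac{28N\log_2^2(4Z)}{\epsilon^2}.
\]
\item[(c)] If $2m<N$, $\beta=1-2m/N$ and $\epsilon\le\beta/24$, then
\[
\frac{\beta}{64}\,Z^{1/(1+72\epsilon/\beta^2)}\le T_m(\epsilon,Z)\le\frac{4N}{\epsilon}\,Z^{1-\epsilon/2}.
\]
\end{enumerate}
The lower bounds hold for every algorithm with a $\mc W_m$-local drift. The upper bound in (c) is attained with memory $1$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:cycle}.\end{IEEEproof}

\begin{remark}
For a fixed ratio $m/N<1/2$, the optimal exponent of $Z$ is $1-\Theta(\epsilon)$, as it is for a token that remembers only the current gradient. If a rule with $m\le N/3$ has a finite $T$ for all scales at once, then $\epsilon>1/72$. This floor occurs with exact gradients, so larger batches do not remove it.

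Some restriction on $\epsilon$ is needed in (c). Keeping only the last $m$ gradients in \eqref{eq:S} changes $S(t)/c$ by at most $(\ell-m)/N\le\beta$. The proof of Theorem~\ref{thm:alg} with $\sigma=0$ then gives \eqref{eq:rate} with an extra term $64\beta$.
\end{remark}

\begin{remark}\label{rem:fading}
Exact forgetting is not required. Suppose that, for $\norm a_\infty\le Z$, the drift is within $\eta$ of a $\mc W_m$-local function. Under the conditions of (c), Appendix~\ref{app:cycle} shows that
\[
T\ge\min\Big\{\frac{\epsilon}{4\eta},\ \frac\beta{80}Z^{1/(1+72\epsilon/\beta^2)}\Big\}.
\]
For a rule that forgets geometrically, $\eta$ decays geometrically in $m$. The rule of \cite{lei} is of this kind. It can be written as $\mu^{k+1}=g^k+\Pi_r(\bar\eta(\mu^k-g^k))$, where $\bar\eta<1$ and $\Pi_r$ is the projection onto the ball of radius $r$, so it is a contraction in $\mu^k$.
\end{remark}

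\section{General Networks and Decentralized RL}\label{sec:general}
\subsection{The Two-Window Criterion}
The fraction $1/2$ reflects a covering property. Lemma~\ref{lem:two} needs two windows whose union is $\mc N$. No other arrangement of windows can replace them.

\begin{theorem}\label{thm:general}
Let $\mc W$ consist of $\nu$ windows, with $W\cup W'\ne\mc N$ for all $W,W'\in\mc W$. Let $C=4^{\nu+2}\nu^2N$, $\epsilon<1/C$ and $Z\ge2$. Every algorithm with a $\mc W$-local drift and guarantee $(T,\epsilon,Z)$ has
\[
T\ge2^{-\nu-4}(\epsilon Z)^{1-\ln C/\ln(1/\epsilon)} .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:general}.\end{IEEEproof}

For a connected communication graph $\mc G$, let $m_2(\mc G)$ be the least $m$ such that two walks with $m$ vertices each, counted with repetition, visit all agents. It equals $\lceil N/2\rceil$ if $\mc G$ has a Hamiltonian path, and it is about $N$ on a star.

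\begin{corollary}\label{cor:graph}
Let a token with memory $m$ follow any periodic walk in $\mc G$, chosen by the designer. If $m\ge m_2(\mc G)$, then $T\le112N\epsilon^{-2}\log_2^2(4Z)$ is attainable. If $m<m_2(\mc G)$, then for every $\delta>0$ and every sufficiently small fixed $\epsilon$, each route and rule has $T=\Omega(Z^{1-\delta})$.
\end{corollary}
\begin{IEEEproof}
Splitting a depth-first traversal shows that $m_2(\mc G)\le N$. Two optimal walks can therefore be joined into a closed walk of length at most $4N$, and Lemma~\ref{lem:two} applies. For the converse, the drift of \eqref{eq:token} is local with respect to the vertex sets of walks with $m$ vertices. Apply Theorem~\ref{thm:general} to this family.
\end{IEEEproof}

\begin{remark}\label{rem:random}
Suppose a randomized algorithm has steps of norm at most $B$, satisfies \eqref{eq:guarantee} in expectation, and has $\theta^k/k\to-F(a)$ almost surely under constant answers. Then Lemma~\ref{lem:drift} holds with $B$ in place of $4$ (Appendix~\ref{app:drift}), and the lower bounds of Theorems~\ref{thm:cycle} and~\ref{thm:general} hold after multiplication by $4/B$. This covers random-walk tokens. It also covers a server that applies a bounded rule, such as clipping or normalization, to a random batch of fewer than $N/2$ agents.
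\end{remark}

\subsection{Rules That Preserve the Fixed Points of ADMM}
Scale adaptation is only one use of a nonlinear memory. We now ask when any nonlinear response is compatible with correct solutions. At a fixed point of \eqref{eq:admm} we have $\theta_i=z$, each $\lambda_i$ equals the output of the rule at agent $i$, and $\sum_i\lambda_i=0$. Hence $z$ gives a fixed point exactly when the mean output $F$ vanishes at $(\nabla f_1(z),\dots,\nabla f_N(z))$.

Call $F:(\R^d)^N\to\R^d$ \emph{exact} if $F(a)=0$ whenever $\bar a=0$. For example, the rule in Remark~\ref{rem:fading} is not exact. On the scalar cycle $(-A,0,A)$ with $\bar\eta(A-r)\ge r>0$, its periodic output is $(-A+r,-r,A-r)$, whose mean is $-r/3$.

Let $\mc H$ be the graph on $\mc N$ that joins two agents when they are separated.

\begin{theorem}\label{thm:linear}
Let $d\ge2$, and let every agent belong to some window. The following are equivalent.
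\begin{enumerate}
\item[(i)] Every continuous, exact, $\mc W$-local $F$ has the form $F(a)=P\bar a$ for a constant matrix $P$.
\item[(ii)] $\mc H$ is connected and not bipartite.
\end{enumerate}
Condition (ii) implies (i) also for $d=1$. For $\mc W=\mc W_m$, it holds if and only if $2m<N$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:linear}.\end{IEEEproof}

Below half a cycle, therefore, a continuous exact rule acts on average as a fixed preconditioner, even if it is designed for the given $N$. For $2m\ge N$, split the cycle into arcs $A$ and $A^c$ of length at most $m$. Every odd, strictly monotone map $\phi$ then gives a local function $\phi(\sum_{A}a_i)+\phi(\sum_{A^c}a_i)$ that vanishes precisely when $\bar a=0$.

\subsection{Policy Gradient with an Unknown Reward Scale}
Let agent $i$ have a finite Markov decision process with horizon $H$. The losses, initial distributions and transitions may differ between agents. Let $J_i(\theta)$ be the expected cumulative loss under the policy $\pi_\theta$, and let $J=\frac1N\sum_iJ_i$. At each visit, the agent averages $M$ independent REINFORCE estimates \cite{williams}. Each estimate is the cumulative loss of a trajectory times the gradient of its log-likelihood.

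\begin{assumption}\label{as:rl}
The cumulative loss of every trajectory lies in $[-R,R]$. For every state and action, $\log\pi_\theta$ is twice continuously differentiable, with gradient norm at most $c_1$ and Hessian operator norm at most $c_2$.
\end{assumption}

Soft-max policies with bounded features satisfy the condition on $\pi_\theta$.

\begin{corollary}\label{cor:rl}
Let $c=R\max\{Hc_1,H^2c_1^2+Hc_2\}$ and $K\ge N$. Algorithm~\ref{alg} with $\alpha=1/\sqrt{NK}$, which uses none of $R,c_1,c_2$, satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E\norm{\nabla J(\theta^k)}^2\le(81c^2+22cR)\sqrt{\frac NK}+\frac{64c^2}{\sqrt{NM}} .
\]
\end{corollary}
\begin{IEEEproof}
Let $G$ be the cumulative loss of a trajectory and $L$ its log-likelihood. Then $\nabla J_i=\E[G\nabla L]$ with $\norm{G\nabla L}\le RHc_1$. Also $\nabla^2J_i=\E[G(\nabla L\nabla L^{\top}+\nabla^2L)]$ has norm at most $R(H^2c_1^2+Hc_2)$. Apply Theorem~\ref{thm:alg} to $f_i=J_i/c$, with $\sigma=1$, $\Delta\le2R/c$ and $N\alpha\le1$.
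\end{IEEEproof}

\section{Conclusions}\label{sec:conc}
A token on a Hamiltonian cycle can adapt to an unknown scale at polylogarithmic cost if and only if it remembers at least half of the agents. One more agent removes the dependence on the scale altogether. On a general network, the condition is that two memory windows cover all agents.

Three points remain open. We have not optimized the dependence on $N$ and $\epsilon$. At $m=N/2$ our bounds differ by a factor $\log Z$. Finally, the lower bounds require a limiting drift, so they do not cover arbitrary aperiodic schedules or rules tuned to the horizon $K$.

\appendices
\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
For any $u$ and $w$,
\[
\ip{\hat u}{u+w}=2\norm u-\ip{\hat u}{u-w}\ge2\norm u-\norm{u-w}.
\]
Adding the same inequality with $u$ and $w$ exchanged gives $\ip{\hat u+\hat w}{u+w}\ge2\Lambda(u,w)$. The function $\Lambda$ is $2$-Lipschitz in each argument, and $\norm{\hat u+\hat w}\le2$. Hence, for any $u_0$ and $w_0$,
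\begin{equation}\label{eq:pair}
\ip{\hat u+\hat w}{u_0+w_0}\ge2\Lambda(u_0,w_0)-6\norm{u-u_0}-6\norm{w-w_0}.
\end{equation}

The iterates do not depend on $c$, so take $c=1$. Fix $k\ge0$, put $v=\nabla f(\theta^k)$, and form $S_0$ from $a_i=\nabla f_i(\theta^k)$. Pair the times $t$ and $t+N/2$. By \eqref{eq:pair} and Lemma~\ref{lem:rotate},
\[
\Big\langle v,\int_k^{k+N}\widehat{S(t)}\,dt\Big\rangle\ge\frac{3N}{32}\norm v^2-6\int_k^{k+N}\norm{S(t)-S_0(t)}\,dt .
\]
Every step has length at most $\alpha$. So all gradients in these sums are evaluated within distance $N\alpha$ of $\theta^k$. Each $S(t)$ has at most $N$ terms, with weights at most $1/N$, and the noise terms are uncorrelated. Therefore
\[
\E\norm{S(t)-S_0(t)}\le N\alpha+\sigma/\sqrt{NM}.
\]
Smoothness and $\norm{\theta^{k+N}-\theta^k}\le N\alpha$ now give
\[
\E f(\theta^{k+N})\le\E f(\theta^k)-N\alpha\Big(\frac3{32}\E\norm v^2-\frac{13}2N\alpha-\frac{6\sigma}{\sqrt{NM}}\Big).
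\]
Since $f$ is $1$-Lipschitz,
\begin{equation}\label{eq:tele}
\sum_{k=0}^{K-1}\big[f(\theta^k)-f(\theta^{k+N})\big]=\sum_{j=0}^{N-1}\big[f(\theta^j)-f(\theta^{K+j})\big]\le N(\Delta+N\alpha).
\end{equation}
Summing over $k$ and dividing by $3N\alpha K/32$ proves \eqref{eq:rate}.

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
Reflecting the first axis preserves the guarantee and replaces $F(a)$ by $-F(-a)$. We may thus assume that $p=\bar a/\zeta$ is positive, so $2\epsilon\le p\le1$. Write $F=F(a)$. Let $y^k$ be the first coordinate of $\theta^k$ under the constant answers $a$. Then $y^0=0$ and $y^k/k\to-F$.

Fix $K$. Let $Y=\{y^0,\dots,y^{K-1}\}$, and let $I$ be its convex hull. Consider any $h:\R\to\R$ such that $h'$ is $1$-Lipschitz, $|h'|\le1$, $h'=1$ on $Y$, and $h'(y)=\max\{0,1-\operatorname{dist}(y,I)\}$ outside $I$. Such an $h$ is bounded. Take $c=\zeta$, and let $f_i(\theta)$ be $a_i/\zeta$ times the value of $h$ at the first coordinate of $\theta$. Assumption~\ref{as:f} holds.

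By induction on $k$, the first $K$ steps on this problem receive the constant answers $a$. Hence $\norm{\nabla f(\theta^k)}=p$ for $k<K$, and \eqref{eq:guarantee} gives
\begin{equation}\label{eq:test}
\tfrac34p^2K\le T(1+\Delta),\qquad\Delta=p\,\big(h(0)-\inf h\big).
\end{equation}

First choose $h'=1$ on $I$. Then $\Delta\le pK\max\{F,0\}+o(K)$. Letting $K\to\infty$ in \eqref{eq:test} yields $F\ge3p/(4T)$.

Next suppose that $F>4$. Then $y^k\le B_0-4k$ for all $k\ge0$ and some constant $B_0\ge0$. On $I$, choose $h'(y)=\max\{-1,1-\operatorname{dist}(y,Y)\}$. The function $h'+1$ is at most a sum of tents of area $4$, supported on the intervals $[y^k-2,y^k+2]$.

For $y\in I$ with $y\le0$, at most $1+(|y|+B_0+2)/4$ of these tents meet $[y,0]$. Therefore
\[
h(0)-h(y)\le-|y|+4+(|y|+B_0+2)=B_0+6 .
\]
For $y\in I$ with $y>0$ we have $h(0)-h(y)\le y\le B_0$. On each side of $I$, the function $h$ changes by $1/2$. Thus $\Delta\le B_0+7$ for every $K$, which contradicts \eqref{eq:test}. This proves the lemma.

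For Remark~\ref{rem:random}, the bound $|F|\le B$ is immediate. For the lower bound, fix $\delta>0$ and take $h'=1$ on the deterministic interval $I=[-K(\max\{F,0\}+\delta),KB]$. The first coordinates of the first $K$ iterates lie in $I$ with probability tending to one. Let $K\to\infty$ in the expectation of \eqref{eq:guarantee}, and then let $\delta\to0$.

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
Let $R=\lceil\log_2Z\rceil+1$, $\alpha=\epsilon^2/(14R)$ and
\[
\phi(x)=\frac1R\sum_{j=0}^{R-1}\Pi_1(x/2^j),
\]
where $\Pi_1$ is the projection onto the unit ball. Let $A$ be the set of agents visited in the first interval. The method moves twice per period. Starting from $\theta$, it moves at the end of the first interval to $\theta'$, and at the end of the second to $\theta^+$, where
\[
\theta'=\theta-\alpha\phi(cu),\quad u=\frac1N\sum_{i\in A}\nabla f_i(\theta),\qquad
\theta^+=\theta'-\alpha\phi(cw),\quad w=\frac1N\sum_{i\notin A}\nabla f_i(\theta').
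\]
The vectors $cu$ and $cw$ are computed from the last $m$ gradients.

Put $v=\nabla f(\theta)$. Then $\norm{u+w-v}\le\alpha$, and so $\norm{u+w}^2\ge\norm v^2-2\alpha$. The map $\Pi_1$ is odd and monotone, so every index $j$ contributes a nonnegative amount to $\ip{\phi(cu)+\phi(cw)}{u+w}$. For $j=\lceil\log_2c\rceil$ the projection is inactive, and the contribution is at least $\norm{u+w}^2/(2R)$. Hence
\[
\ip{\phi(cu)+\phi(cw)}{v}\ge\frac{\norm v^2}{2R}-3\alpha,\qquad
f(\theta^+)\le f(\theta)-\frac{\alpha\norm v^2}{2R}+5\alpha^2 .
\]
Every iterate of the period is within $2\alpha$ of $\theta$, so its squared gradient norm is at most $\norm v^2+4\alpha$. Sum over the complete periods, and bound each remaining term by $1$. This gives
\[
\sum_{k=0}^{K-1}\norm{\nabla f(\theta^k)}^2\le n+\frac{2nR\Delta}{\alpha}+14R\alpha K .
\]
This implies \eqref{eq:guarantee} with $T=28nR^2/\epsilon^2$, and $R\le\log_2(4Z)$.

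\section{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}
\emph{Upper bounds.} Part (a) is Theorem~\ref{thm:alg} with $\sigma=0$ and $\alpha=\epsilon^2/(70N)$. The upper bound in (b) is Lemma~\ref{lem:two} with $n=N$.

For (c), use $\Phi(g)=\frac\epsilon{2N}(\norm g/Z)^{1-\epsilon/2}\hat g$. For $g=cp$ this equals $\alpha\norm p^{1-\epsilon/2}\hat p$, where $\alpha=\frac\epsilon{2N}(c/Z)^{1-\epsilon/2}$. On $[0,1]$ we have $0\le x^{1-\epsilon/2}-x\le\epsilon/2$. With $v=\nabla f(\theta^k)$, it follows that
\[
\theta^{k+N}-\theta^k=-N\alpha(v+o),\qquad\norm o\le\epsilon/2+N\alpha\le\epsilon .
\]
Since $N\alpha\le1$, smoothness gives $f(\theta^{k+N})\le f(\theta^k)-\frac{N\alpha}2(\norm v^2-\epsilon^2)$. By \eqref{eq:tele}, the bound \eqref{eq:guarantee} holds with $2/\alpha\le4NZ^{1-\epsilon/2}/\epsilon$ in place of $T$.

\emph{Additivity.} If $x,y\in\R^N$ have separated supports, each window function ignores one of them. Thus
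\begin{equation}\label{eq:add}
F(a+x)-F(a)=F(a+x+y)-F(a+y).
\end{equation}

\emph{Lower bound in (b).} Let $\mathbf 1_i$ be the $i$th unit vector of $\R^N$. Agents $1$ and $m+1$ are separated. For $1\le x\le Z/2$, subtract $\frac32x\mathbf 1_{m+1}$ from both $x\mathbf 1_1$ and $2x\mathbf 1_1$. The results are $2x$-admissible, with means $-x/(2N)$ and $x/(2N)$. By \eqref{eq:add} and Lemma~\ref{lem:drift},
\[
F(2x\mathbf 1_1)-F(x\mathbf 1_1)\ge\frac3{8NT}.
\]
Also $F(\mathbf 1_1)\ge3/(4NT)$. With $R=\lfloor\log_2Z\rfloor$ we obtain $4\ge F(2^R\mathbf 1_1)\ge3(R+2)/(8NT)$, which gives the claim.

\emph{Lower bound in (c).} The plan is to move one block of gradients around the cycle until it merges with another. This forces the drift to double when the scale slightly more than doubles.

Let $q=\lceil(N-2m)/3\rceil$ and $n=N/q$. Then $3q\le N-2(m-1)$, $3\le n\le3/\beta$ and $4\epsilon n\le1/2$. Every arc of $2q$ agents is separated from some arc of $q$ agents, because gaps of $m-1$ agents fit on both sides. Let $e_j\in\R^N$ be $n$ times the indicator of the arc $\{j+1,\dots,j+q\}$. Its mean is $1$.

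\emph{Step 1: a comparison.} Let $a$ and $a'$ be nonnegative combinations of the $e_j$ that differ only within an arc of $2q$ agents. Suppose that $\zeta=n\bar a'\in[1,Z]$ and $\bar a\le(1-4\epsilon n)\bar a'$. We claim that
\begin{equation}\label{eq:compare}
F(a')-F(a)\ge\frac{3(\bar a'-\bar a)}{4\zeta T}\ge\frac{3\epsilon}{T}.
\end{equation}
Choose $e_i$ with support separated from that arc, and subtract $\frac12(\bar a+\bar a')e_i$ from both vectors. The entries of $a$, of $a'$ and of the subtracted vector lie in $[0,\zeta]$. So the new entries lie in $[-\zeta,\zeta]$. The new means are $\mp(\bar a'-\bar a)/2$, of absolute value at least $2\epsilon\zeta$. Now \eqref{eq:add} and Lemma~\ref{lem:drift} give \eqref{eq:compare}.

\emph{Step 2: doubling.} Put
\[
\omega=\frac1{1-4\epsilon n},\qquad L=\lceil n/2\rceil,\qquad Q=2\omega^L,\qquad G(x)=\min_jF(xe_j)-F(0).
\]
We claim that $G(Qx)\ge2G(x)$ whenever $nx\ge1$ and $Qnx\le Z$.

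Fix $j$, and choose $j_0$ such that $e_{j_0}$ and $e_j$ have separated supports. Since $Lq\ge N/2$, there are indices $j_1,\dots,j_L=j$, each at cyclic distance at most $q$ from its predecessor. Define
\[
a^l=xe_j+(2\omega^l-1)x\,e_{j_l},\qquad l=0,\dots,L .
\]
The mean of $a^l$ is $2\omega^lx$, so \eqref{eq:compare} applies to each consecutive pair. Hence $F(a^L)\ge F(a^0)$. We have $a^L=Qxe_j$, and \eqref{eq:add} gives $F(a^0)-F(0)\ge2G(x)$. This proves the claim.

\emph{Step 3: iteration.} Taking $a=0$ and $a'=e_j/n$ in \eqref{eq:compare} gives $G(1/n)\ge3/(4nT)$. If $e_i$ and $e_j$ have separated supports, then \eqref{eq:add} and Lemma~\ref{lem:drift} give
\[
F(0)=F(e_i/n)+F(e_j/n)-F\big((e_i+e_j)/n\big)\ge-4 .
\]
Let $R=\lfloor\log_QZ\rfloor$. The vector $Q^Re_j/n$ is $Q^R$-admissible, so
\[
8\ge G(Q^R/n)\ge2^R\frac3{4nT}.
\]
Hence $T\ge\frac\beta{32}2^R\ge\frac\beta{64}Z^{1/\log_2Q}$. Finally, $-\log_2(1-x)\le2x$ on $[0,1/2]$ and $L\le n$. Thus $\log_2Q\le1+8\epsilon n^2\le1+72\epsilon/\beta^2$, which completes the proof.

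\emph{Proof of Remark~\ref{rem:fading}.} Suppose that $T<\epsilon/(4\eta)$. All points used above have $\norm a_\infty\le Z$, so \eqref{eq:add} holds up to an error $4\eta\le\epsilon/T$. Each comparison in Step 2 still gains $2\epsilon/T$, which covers the error at $a^0$. The bound $F(0)\ge-4$ persists, because $F(e_i/n)\ge\epsilon/T$. The starting value becomes $G(1/n)\ge3/(4nT)-\epsilon/T\ge5/(8nT)$. The lower bound is thus multiplied by $5/6$.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Write $\mc W=\{W_1,\dots,W_\nu\}$ and $\Gamma(\zeta)=\sup_{\norm a_\infty\le\zeta}|F(a)|$. We use the following identity three times. Let $A_1,\dots,A_\nu$ be commuting linear operators such that $A_j$ fixes every function of the coordinates in $W_j$. Then $\prod_j(I-A_j)F=0$, and therefore
\begin{equation}\label{eq:ops}
F=\sum_{j=1}^\nu\Big(\prod_{l<j}(I-A_l)\Big)A_jF .
\end{equation}
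After expansion, the right side has $2^\nu-1$ signed terms.

For each pair $(j,l)$, choose an agent outside $W_j\cup W_l$, and let $e_{jl}$ be $N$ times its unit vector. This vector has mean $1$ and vanishes on both windows.

\emph{Step 1: a uniform bound.} Let $\norm a_\infty\le Z/2$. Let $A_j$ be translation by $\pm2\epsilon Ze_{jj}$, with the plus sign if $\bar a\ge0$ and the minus sign otherwise. Since $4\epsilon\nu N\le1$, every term of \eqref{eq:ops} evaluates $F$ at a $Z$-admissible point. Lemma~\ref{lem:drift} gives $\Gamma(Z/2)\le2^{\nu+2}$.

\emph{Step 2: bounded components.} Let $A_j$ set all coordinates outside $W_j$ to zero. Then \eqref{eq:ops} writes $F=\sum_lF_l$, where $F_l$ depends only on the coordinates in $W_l$. Moreover, $|F_l(a)|\le2^{l-1}\Gamma(\zeta)$ for $\norm a_\infty\le\zeta$.

\emph{Step 3: growth.} Let $1\le\zeta\le Z/2$ and $\norm a_\infty\le\epsilon\zeta$. Put $r=3\epsilon\zeta$ and $q=\lfloor1/(4\nu^2N\epsilon)\rfloor\ge1$. Let the variables $t_{jl}$ be independent and uniform on $\{0,\dots,q-1\}$, and define
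\[
X_j=r\sum_{l\ne j}t_{jl}(e_{jl}-e_{jj}),\qquad (A_jF)(b)=\E F(b+X_j).
\]
The coordinates of $X_j$ sum to zero and vanish on $W_j$. So \eqref{eq:ops} applies to these operators.

Let $b$ be $a$ plus realizations of some of $X_1,\dots,X_{j-1}$. The points $b+X_j$ and $b+X_j\pm re_{jj}$ have maximum norm at most $4\epsilon\zeta N\nu^2q\le\zeta$. The last two have means $\bar a\pm r$ and are $\zeta$-admissible. Hence
\begin{equation}\label{eq:sandwich}
\E F(b+X_j-re_{jj})\le0\le\E F(b+X_j+re_{jj}).
\end{equation}

We compare both sides with $\E F(b+X_j)$, one component at a time. The component $F_j$ ignores $e_{jj}$. For $l\ne j$, the component $F_l$ ignores $e_{jl}$. So adding $\pm re_{jj}$ has the same effect on $F_l$ as replacing $t_{jl}$ by $t_{jl}\mp1$. The two averages over $t_{jl}$ share $q-1$ of their $q$ terms, and thus differ by at most $2^l\Gamma(\zeta)/q$.

Summing over $l$ and using \eqref{eq:sandwich}, we get $|(A_jF)(b)|\le2^{\nu+1}\Gamma(\zeta)/q$. Insert this in \eqref{eq:ops} and use $1/q\le8\nu^2N\epsilon$. The result is
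\[
\Gamma(\epsilon\zeta)\le C\epsilon\,\Gamma(\zeta).
\]

\emph{Step 4: iteration.} The all-one vector is $1$-admissible, so $\Gamma(1)\ge3/(4T)$. Let $R$ be the largest integer with $\epsilon^{-R}\le Z/2$. Let $\vartheta=1-\ln C/\ln(1/\epsilon)\in(0,1)$, so that $C\epsilon=\epsilon^\vartheta$. Then
\[
\frac3{4T}\le\epsilon^{\vartheta R}\,2^{\nu+2}\le(\epsilon Z/2)^{-\vartheta}\,2^{\nu+2},
\]
which gives the stated bound.

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
Condition (ii) is equivalent to any two agents being joined by a walk of even length in $\mc H$.

Assume (ii), and let $\mc Z=\{a:\bar a=0\}$. The decomposition in Step 2 of Appendix~\ref{app:general} is valid for any family of windows, and it shows that the components of $F$ can be taken continuous. Let $X$ have a smooth, compactly supported density on $\mc Z$, and put $F_t(a)=\E F(a+tX)$ for $t>0$.

Since $\mc H$ has an edge, no window is all of $\mc N$. The restriction of $X$ to any window therefore has a smooth, compactly supported density. Hence $F_t$ is smooth. It is also exact and $\mc W$-local.

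Because $F_t$ vanishes on $\mc Z$, the Jacobians $\partial F_t/\partial a_i$ coincide on $\mc Z$. Call their common value $P_t(a)$. If $i$ and $j$ are separated, then $\partial F_t/\partial a_i$ does not depend on $a_j$. So if $j$ and $j'$ have a common neighbor in $\mc H$, then $P_t$ is unchanged when a vector is subtracted from $a_j$ and added to $a_{j'}$. By (ii), these moves generate $\mc Z$. Thus $P_t$ is constant.

Now take any $a$ and any $i$. Changing $a_j$ for one neighbor $j$ of $i$ brings $a$ into $\mc Z$, without changing $\partial F_t/\partial a_i$. Hence all these Jacobians equal $P_t$ everywhere, and $F_t(a)=NP_t\bar a$. Letting $t\to0$ proves (i).

Conversely, suppose that (ii) fails. For a set $A\subseteq\mc N$, put $u=\sum_{A}a_i$ and $w=\sum_{A^c}a_i$.
\begin{itemize}
\item If $\mc H$ is bipartite, let $A$ be one side. Any two agents on the same side share a window, so $\norm u^2-\norm w^2$ is local.
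\item If $\mc H$ is disconnected, let $A$ be a component. Any two agents on opposite sides share a window, so $u_1w_2-u_2w_1$ is local.
\end{itemize}
Each expression is nonlinear and vanishes when $u+w=0$. Multiplying it by a fixed nonzero vector shows that (i) fails.

Finally, consider the cycle. If $2m<N$, then agents $j$ and $j+1$ are both separated from $j+m+1$, so (ii) holds. If $2m\ge N$, then $\mc H$ is a matching or has no edges.

\begin{thebibliography}{99}
\bibitem{lei} W. Lei, Y. Ye, M. Xiao, M. Skoglund, and Z. Han, ``Adaptive stochastic ADMM for decentralized reinforcement learning in edge industrial IoT,'' arXiv:2107.00481, 2021.
\bibitem{walkman} X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin, ``Walkman: A communication-efficient random-walk algorithm for decentralized optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{hendrikx} H. Hendrikx, ``A principled framework for the design and analysis of token algorithms,'' arXiv:2205.15015, 2022.
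\bibitem{even} M. Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{Proc. ICML}, 2023.
\bibitem{reddi} S. J. Reddi, S. Kale, and S. Kumar, ``On the convergence of Adam and beyond,'' in \emph{Proc. ICLR}, 2018.
\bibitem{adam} D. P. Kingma and J. Ba, ``Adam: A method for stochastic optimization,'' in \emph{Proc. ICLR}, 2015.
\bibitem{heilman} S. Heilman and S. Mohanty, ``On the convergence of Adam, revisited,'' arXiv:2607.03519, 2026.
\bibitem{dereich} S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger, ``Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer,'' arXiv:2511.06675, 2025.
\bibitem{zhang} Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo, ``Adam can converge without any modification on update rules,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{koloskova} A. Koloskova, H. Hendrikx, and S. U. Stich, ``Revisiting gradient clipping: Stochastic bias and tight convergence guarantees,'' in \emph{Proc. ICML}, 2023.
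\bibitem{adashift} Z. Zhou, Q. Zhang, G. Lu, H. Wang, W. Zhang, and Y. Yu, ``AdaShift: Decorrelation and convergence of adaptive learning rate methods,'' in \emph{Proc. ICLR}, 2019.
\bibitem{adopt} S. Taniguchi et al., ``ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{cutkosky} A. Cutkosky and H. Mehta, ``Momentum improves normalized SGD,'' in \emph{Proc. ICML}, 2020.
\bibitem{carmon} Y. Carmon and O. Hinder, ``The price of adaptivity in stochastic convex optimization,'' in \emph{Proc. COLT}, 2024.
\bibitem{boudou} T. Boudou, B. Le Bars, N. Gupta, and A. Bellet, ``Dangerous liaisons of convex learning and non-affine aggregation,'' arXiv:2606.28123, 2026.
\bibitem{cover} T. M. Cover, ``Pick the largest number,'' in \emph{Open Problems in Communication and Computation}. Springer, 1987.
\bibitem{chen} X. Chen, Z. S. Wu, and M. Hong, ``Understanding gradient clipping in private SGD: A geometric perspective,'' in \emph{Proc. NeurIPS}, 2020.
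\bibitem{hobby} C. R. Hobby and J. R. Rice, ``A moment problem in $L_1$ approximation,'' \emph{Proc. Amer. Math. Soc.}, vol. 16, 1965.
\bibitem{szek} L. Sz\'ekelyhidi, \emph{Convolution Type Functional Equations on Topological Abelian Groups}. World Scientific, 1991.
\bibitem{williams} R. J. Williams, ``Simple statistical gradient-following algorithms for connectionist reinforcement learning,'' \emph{Mach. Learn.}, vol. 8, 1992.
\end{thebibliography}
\end{document}
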